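\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage,times}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bol}{\mathcal{A}_S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Black-Box Reductions for Parameter-free Online Learning\\ with Directional Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret of parameter-free online learning algorithms exceeds that of tuned gradient descent by the square root of a logarithm. We show that this factor need only be paid on the variance of the gradients in the direction of the comparator. Our main tool is a black-box reduction to learning on the unit ball. It works in any Banach space, makes one call per round to one base algorithm, and extends to closed convex domains in reflexive spaces. For unconstrained problems we also obtain leading constants arbitrarily close to $1$ on the total variance term and $\sqrt2$ on the directional term. In Hilbert spaces this algorithm is as fast as gradient descent, and we prove that the two constants are jointly optimal.
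\end{abstract}

\section{The Price of Parameter-Free Learning}\label{sec:intro}

In online linear optimization, a learner works in a closed convex subset $K$ of a real Banach space $B$, where we take $0\in K$. In round $t$ it commits to $w_t\in K$ and is then shown a dual vector $g_t$ with $\|g_t\|_\star\le1$. Its \emph{regret} against $u\in K$ is
\[
R_T(u)=\sum_{t=1}^T\ip{g_t}{w_t-u}.
\]
Taking the $g_t$ to be subgradients, any bound on $R_T(u)$ transfers to $1$-Lipschitz convex losses. We measure the gradients by their \emph{total variance} and their \emph{directional variance},
\[
V_T=\sum_{t=1}^T\|g_t\|_\star^2,\qquad Q_T(u)=\sum_{t=1}^T\ip{g_t}{u}^2\le\|u\|^2V_T .
\]

In a Hilbert space, gradient descent tuned with knowledge of $\|u\|$ and $V_T$ has regret $\|u\|\sqrt{V_T}$. A \emph{parameter-free} algorithm has to compete with all $u$ at once while keeping $R_T(0)$ below a budget $\epsilon$. The main result of Cutkosky and Orabona \cite{CO18} is that, in $(2,\lambda)$-uniformly convex spaces, this can be done with
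\begin{equation}\label{eq:old}
R_T(u)=O\Big(\epsilon+\|u\|\sqrt{V_T/\lambda}+\|u\|\sqrt{V_T\,L}+\|u\|L\Big),\qquad L=\ln\Big(e+\frac{\|u\|(1+V_T)}{\epsilon}\Big).
\end{equation}
Later work made this bound scale-free \cite{MK20}, sharpened the argument of the logarithm \cite{JC22}, and, for a budget growing like $\sqrt{V_T}$, brought the leading constant arbitrarily close to the optimal $\sqrt2$ \cite{ZCP22,ZYCP24}. Other extensions treat unknown Lipschitz constants \cite{CM24}, gradient variation \cite{ZJCZ26} and conic formulations \cite{GKO26}. The product $\|u\|\sqrt{V_TL}$ has survived the refinements of \eqref{eq:old}, and there are lower bounds of this order \cite{SM12,O13}. However, those lower bounds use one-dimensional sequences, on which $Q_T(u)=\|u\|^2V_T$.

Our main contribution is to show that the logarithm belongs to $Q_T(u)$ alone. We obtain
\begin{equation}\label{eq:new}
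R_T(u)=O\Big(\epsilon+\|u\|\sqrt{V_T/\lambda}+\sqrt{Q_T(u)\,L}+\|u\|L\Big)
\end{equation}
with the same order of running time as \cite{CO18}. This implies \eqref{eq:old}, and it can be smaller by the whole factor $\sqrt L$. For example, consider a Hilbert space and the operator $G_T=\sum_t g_t\otimes g_t$. If $V_T\ge L^2$ and the effective rank $V_T/\|G_T\|_{\rm op}$ is at least $L$, then \eqref{eq:new} is $O(\epsilon+\|u\|\sqrt{V_T})$, the rate of tuned gradient descent.

We first prove \eqref{eq:new} for $K=B$ through a black-box reduction (Section~\ref{sec:ball}), and then for every $K$ (Section~\ref{sec:constrained}). In Section~\ref{sec:sharp} we return to $K=B$ and bring the leading terms within a factor arbitrarily close to $1$ of
\[
\|u\|\sqrt{V_T/\lambda}+\sqrt{2\,Q_T(u)\ln\big(1+\sqrt{Q_T(u)}/\epsilon\big)}.
\]
Section~\ref{sec:lower} gives a lower bound that matches this sum in Hilbert spaces, constants included. Finally, Section~\ref{sec:martingale} derives a tail bound for vector-valued martingales.

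Two lines of earlier work involve $Q_T(u)$. Full-matrix algorithms \cite{CO18,MK20,CLW21} multiply it by a dimension, a rank or a log-determinant, and need at least $d^2$ operations per round in $\R^d$. The result closest to ours is that of Cutkosky and Sarlos \cite{CS19}. From an inner algorithm with regret $\epsilon+\|v\|\gamma_T$ against each $v$ in a ball, they obtain in linear time a regret of either $\tilde O(\epsilon+\sqrt{Q_T(u)})$ or $\epsilon+2\|u\|\gamma_T$. Their inner algorithm must itself be parameter-free, so $\gamma_T$ is of order $\sqrt{V_T\ln T}$ and the total variance still carries a logarithm. Our reduction accepts an ordinary bounded-domain algorithm instead.

\medskip\noindent\textbf{Notation.} We write $B^\star$ for the dual of $B$, $S$ for the closed unit ball of $B$, and $\bar u=u/\|u\|$, with $\bar 0=0$. The space $B$ is $(2,\lambda)$-uniformly convex if $\|x+y\|^2+\|x-y\|^2\ge2\|x\|^2+2\lambda\|y\|^2$ for all $x,y$, where $0<\lambda\le1$. One has $\lambda=1$ for Hilbert spaces and $\lambda=p-1$ for $\ell_p$ with $p\in(1,2]$. The notation $O(\cdot)$ hides absolute constants only.

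\section{From Unit-Ball Algorithms to Directional Regret}\label{sec:ball}

The reduction of \cite{CO18} takes a direction $y_t\in S$ from a unit-ball algorithm $\bol$ and a magnitude from a coin-betting algorithm \cite{OP16}. The bettor sees the coins $\ip{g_t}{y_t}$, so its logarithm multiplies $\sum_t\ip{g_t}{y_t}^2$. A regret guarantee for $\bol$ does not compare this sum with $Q_T(\bar u)$. In this section we show \emph{how to couple the bettor to $\bol$ so that only $Q_T(u)$ matters}.

Alongside the wealth $W_t$ we keep one more scalar, $Z_t$. It equals $5$ plus the amount by which the cumulative loss of $\bol$ exceeds its running minimum, and is updated by Lindley's recursion from queueing theory. We stake the fraction $1/Z_{t-1}$ of our wealth on $y_t$. Let $x_t=\ip{g_t}{y_t}/Z_{t-1}$. If $\bol$ received $g_t$ itself, a typical round would multiply $W_{t-1}Z_{t-1}$ by $1-x_t^2$. We send $(1+2x_t)g_t$ instead, which changes the multiplier to about $1+x_t^2$. The growth of $W_tZ_t$ therefore bounds $\sum_t x_t^2$. Meanwhile, the rescaling changes the loss of $u$ by only $2\sum_tx_t\ip{g_t}{u}$, which Cauchy--Schwarz controls through $Q_T(u)$.

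The rescaled vector is the gradient of a quadratic surrogate loss. Such corrections are familiar from \cite{EK16,CLW21}, and a similar rescaling occurs in \cite{CO18,CS19}. The new ingredient is the choice of $1/Z_{t-1}$ for both the correction and the bet.

\begin{algorithm}[h]
\caption{Directional Reduction}\label{alg:ball}
\begin{algorithmic}[1]
\REQUIRE Online learning algorithm $\bol$ with domain $S$, budget $\epsilon>0$
\STATE \textbf{Initialize:} $W_0=\epsilon$, $Z_0=5$
\FOR{$t=1,2,\dots$}
\STATE Get $y_t\in S$ from $\bol$, play $w_t=W_{t-1}y_t/Z_{t-1}$, receive $g_t$
\STATE Set $x_t=\ip{g_t}{y_t}/Z_{t-1}$ and send $\tilde g_t=(1+2x_t)g_t$ to $\bol$
\STATE Set $W_t=W_{t-1}-\ip{g_t}{w_t}$ and $Z_t=\max\big(Z_{t-1}+\ip{\tilde g_t}{y_t},\,5\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $R^S_T(y)=\sum_{t\le T}\ip{\tilde g_t}{y_t-y}$ be the regret of $\bol$ on the vectors it receives, and define
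\[
L_T(u)=\ln\Big(e+\frac{22\|u\|(1+Q_T(\bar u))}{\epsilon}\Big).
\]

\begin{theorem}\label{thm:ball}
For any Banach space $B$, any $\bol$, all $T$ and all $u\in B$, Algorithm~\ref{alg:ball} satisfies
\[
R_T(u)\le\epsilon+\|u\|R^S_T(\bar u)+\sqrt{8\,Q_T(u)L_T(u)}+5\|u\|\big(L_T(u)+1\big).
\]
Moreover, each $\tilde g_t$ is $g_t$ times a scalar in $[3/5,7/5]$.
\end{theorem}

The following lemma stands in for the usual Fenchel conjugate calculation \cite{MO14}.

\begin{lemma}\label{lem:conj}
For all $u\ne0$ and $\Lambda\ge0$,
\[
\sqrt{8Q_T(u)\Lambda}+5\|u\|\Lambda-\sqrt{5\epsilon\|u\|}\,e^{\Lambda/2}\le\sqrt{8Q_T(u)L_T(u)}+5\|u\|L_T(u).
\]
\end{lemma}
\begin{proof}
The claim is clear for $\Lambda\le L_T(u)$. Let $q=Q_T(\bar u)$. For $\Lambda\ge L_T(u)\ge1$, the derivative of the left side is at most
\[
\|u\|(\sqrt{2q}+5)-\tfrac12\sqrt{5\epsilon\|u\|e^{L_T(u)}}\le(\sqrt{27}-\sqrt{27.5})\|u\|\sqrt{1+q}<0.\qedhere
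\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ball}]
Since $Z_{t-1}\ge5$, we have $|x_t|\le1/5$. This proves the last claim and shows that $W_t=W_{t-1}(1-x_t)>0$. In particular $R_T(0)=\epsilon-W_T\le\epsilon$, so assume $u\neq0$.

Let $p_t=Z_t-Z_{t-1}-\ip{\tilde g_t}{y_t}\ge0$ be the amount added by the maximum. Then $Z_t-p_t=Z_{t-1}(1+x_t+2x_t^2)>0$. If $p_t>0$ then $Z_t=5$, so in all cases $Z_t\ge(Z_t-p_t)e^{p_t/5}$. For $|x|\le1/5$,
\[
(1-x)(1+x+2x^2)=1+x^2-2x^3\ge1+\tfrac35x^2\ge e^{x^2/2}.
\]
Hence
\begin{equation}\label{eq:step}
W_tZ_t\ge W_{t-1}Z_{t-1}\exp\big(x_t^2/2+p_t/5\big).
\end{equation}
With $\Lambda=\ln\frac{W_TZ_T}{5\epsilon}$ and $P=\sum_tp_t$, this gives
\begin{equation}\label{eq:energy}
\sum_{t=1}^Tx_t^2\le2\Lambda,\qquad P\le5\Lambda .
\end{equation}
Next, $\sum_t\ip{\tilde g_t}{y_t}=Z_T-5-P$ and $g_t=\tilde g_t-2x_tg_t$. We therefore have the identity
\begin{equation}\label{eq:identity}
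R_T(u)=\epsilon-W_T+\|u\|\big(R^S_T(\bar u)+5+P-Z_T\big)+2\sum_{t=1}^Tx_t\ip{g_t}{u}.
\end{equation}
By Cauchy--Schwarz and \eqref{eq:energy}, the last term is at most $\sqrt{8Q_T(u)\Lambda}$. Also $W_T+\|u\|Z_T\ge2\sqrt{\|u\|W_TZ_T}=2\sqrt{5\epsilon\|u\|}\,e^{\Lambda/2}$. Substitute these bounds and $P\le5\Lambda$ into \eqref{eq:identity}, and apply Lemma~\ref{lem:conj}.
\end{proof}

In a $(2,\lambda)$-uniformly convex space, Follow-the-Regularized-Leader with adaptive regularizers has $R^S_T(y)=O\big(\sqrt{\sum_t\|\tilde g_t\|_\star^2/\lambda}\big)$ for all $y\in S$ (see \cite[Section 3]{CO18}). This yields \eqref{eq:new}. In a Hilbert space, adaptive projected gradient descent has $R^S_T(y)\le2\sqrt{2\sum_t\|\tilde g_t\|^2}$ \cite{O19}, so that
\[
R_T(u)\le\epsilon+4\|u\|\sqrt{V_T}+\sqrt{8\,Q_T(u)L_T(u)}+5\|u\|\big(L_T(u)+1\big).
\]

The gain is visible in the regret actually incurred. Let $e_1,\dots,e_m$ be orthonormal and $u=m^{-1/2}\sum_ie_i$. Take $g_t=-e_t$ for $t\le m$, followed by $n=\lfloor\frac12\sqrt{m\ln m}\rfloor$ copies of $-u$. Then $Q_T(u)=n+1$, and with $\epsilon=1$ our regret against $u$ is $O(\sqrt T)$. FreeGrad \cite{MK20} plays a multiple of $s=\sum_{i<t}g_i$ of norm at most $t^{-1/2}\exp(\|s\|^2/(2t))$ on this sequence. It gains nothing in the first $m$ rounds and at most $em^{-1/4}$ in each later one. Its regret is thus $\Omega(\sqrt{T\ln T})$.

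\section{Reduction for Arbitrary Convex Domains}\label{sec:constrained}

Now let $B$ be reflexive, so that every point has a nearest point in $K$. The constraint reduction of \cite{CO18} plays a point $w_t\in K$ nearest to an unconstrained prediction $z_t$, and adds to $g_t$ a multiple of a subgradient $n_t$ of the distance function $d_K$. Applied to Algorithm~\ref{alg:ball}, it gives a bound in terms of the directional variance of the modified gradients. This can be far larger than $Q_T(u)$, because $n_t$ may be aligned with $u$.

To remove the contribution of $n_t$, we make extra deposits into $W_t$ and $Z_t$. They force the product $W_tZ_t$ to grow whenever $n_t$ is aligned with $u$. Their cost is covered by $O(\|u\|\sqrt{V_T})$ together with the slack in the constraint reduction.

\begin{algorithm}[h]
\caption{Directional Reduction with Constraints}\label{alg:constrained}
\begin{algorithmic}[1]
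\REQUIRE Closed convex $K\ni0$, online learning algorithm $\bol$ with domain $S$, budget $\epsilon>0$
\STATE \textbf{Initialize:} $W_0=\epsilon$, $Z_0=5$, $D_0=0$
\FOR{$t=1,2,\dots$}
\STATE Get $y_t\in S$ from $\bol$ and set $z_t=W_{t-1}y_t/Z_{t-1}$
\STATE Play a point $w_t\in K$ nearest to $z_t$, receive $g_t$, and pick $n_t\in\partial d_K(z_t)$
\STATE Set $h_t=\frac12(g_t+\|g_t\|_\star n_t)$ and $x_t=\ip{h_t}{y_t}/Z_{t-1}$, and send $\tilde g_t=(1+2x_t)h_t$ to $\bol$
\STATE Set $a_t=\|g_t\|_\star\ip{n_t}{w_t}$ and $D_t=\sqrt{D_{t-1}^2+a_t^2}$
\STATE Set $W_t=W_{t-1}-\ip{h_t}{z_t}+\frac18(D_t-D_{t-1})$
\STATE Set $Z_t=\max\big(Z_{t-1}+\ip{\tilde g_t}{y_t},\,5\big)+32\big(\sqrt{V_t}-\sqrt{V_{t-1}}\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:constrained}
For all $T$ and all $u\in K$, Algorithm~\ref{alg:constrained} satisfies
\[
R_T(u)\le2\epsilon+2\|u\|R^S_T(\bar u)+165\|u\|\sqrt{V_T}+\sqrt{32\,Q_T(u)L_T(u)}+10\|u\|\big(L_T(u)+1\big),
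\]
where $V_T$, $Q_T$ and $L_T$ refer to the original gradients $g_t$. Moreover, $\|\tilde g_t\|_\star\le\frac75\|g_t\|_\star$.
\end{theorem}
\begin{proof}
\textbf{The slack.} The function $d_K$ is convex and $1$-Lipschitz, so $n_t$ exists and $\|n_t\|_\star\le1$. Thus $\|h_t\|_\star\le\|g_t\|_\star$, $|x_t|\le1/5$ and $W_t>0$, which also gives the last claim. The subgradient inequality says that $\ip{n_t}{z_t-v}\ge\|z_t-w_t\|$ for all $v\in K$. Since $\|n_t\|_\star\le1$, equality holds at $v=w_t$. It follows that $\ip{h_t}{z_t-w_t}\ge0$ and that $\ip{n_t}{w_t-v}\ge0$ for all $v\in K$. So $a_t$ and $\sigma_t=\|g_t\|_\star\ip{n_t}{w_t-u}$ are nonnegative. With $\Sigma=\sum_t\sigma_t$,
\begin{equation}\label{eq:slack}
R_T(u)=2\sum_{t=1}^T\ip{h_t}{w_t-u}-\Sigma\le2\hat R-\Sigma,\qquad\text{where }\hat R=\sum_{t=1}^T\ip{h_t}{z_t-u}.
\end{equation}
Put $\nu_t=\|g_t\|_\star\ip{n_t}{u}=a_t-\sigma_t$ and $b_t=\max(\nu_t,0)$. Then $b_t\le\min(a_t,\|u\|\|g_t\|_\star)$, and both $|\nu_t|$ and $a_t$ are at most $b_t+\sigma_t$. In particular,
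\begin{equation}\label{eq:D}
D_T\le\|u\|\sqrt{V_T}+\Sigma .
\end{equation}
For $u=0$ we have $\hat R\le\epsilon+D_T/8$, and \eqref{eq:slack} and \eqref{eq:D} give the theorem. Assume $u\ne0$.

\textbf{The surrogate regret.} Let $p_t$ again be the amount added by the maximum, and define $P$ and $\Lambda$ as before. Inequality \eqref{eq:step} holds before the deposits of round $t$ are made, and the deposits only increase $W_tZ_t$. Hence \eqref{eq:energy} remains true, while \eqref{eq:identity} becomes
\[
\hat R=\epsilon+\tfrac18D_T-W_T+\|u\|\big(R^S_T(\bar u)+5+P+32\sqrt{V_T}-Z_T\big)+\sum_{t=1}^Tx_t\big(\ip{g_t}{u}+\nu_t\big).
\]
The last sum is at most $\sqrt{2Q_T(u)\Lambda}+\Sigma/5+\sum_t|x_t|b_t$.

\textbf{The normal vectors.} Let $M_t=\sqrt{\|u\|W_tZ_t}$. We claim that
\begin{equation}\label{eq:normal}
\sum_{t=1}^T|x_t|b_t\le M_T+\tfrac18D_T+50\|u\|\sqrt{V_T}.
\end{equation}
Let $\Gamma=(D_T\|u\|\sqrt{V_T})^{1/2}$. If $\Gamma=0$, all $b_t$ vanish and the claim is trivial. Otherwise,
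\[
D_t-D_{t-1}\ge\frac{b_t^2}{2D_T},\qquad\sqrt{V_t}-\sqrt{V_{t-1}}\ge\frac{b_t^2}{2\|u\|^2\sqrt{V_T}}.
\]
Apply $\sqrt{(w+w')(z+z')}\ge\sqrt{wz}+\sqrt{w'z'}$, with $w'$ and $z'$ the two deposits. Together with \eqref{eq:step}, this gives
\[
M_t\ge M_{t-1}e^{x_t^2/4}+b_t^2/\Gamma .
\]
So $M_t-M_{t-1}$ is at least $b_t^2/\Gamma$, and also at least $M_t(1-e^{-x_t^2/4})\ge M_tx_t^2/5$. Taking the geometric mean of these two bounds,
\[
\sum_{t=1}^T|x_t|b_t\le\sqrt{5\Gamma}\sum_{t=1}^T\frac{M_t-M_{t-1}}{\sqrt{M_t}}\le2\sqrt{5\Gamma M_T}\le M_T+5\Gamma .
\]
Since $5\Gamma\le\frac18D_T+50\|u\|\sqrt{V_T}$, claim \eqref{eq:normal} follows.

Finally, $W_T+\|u\|Z_T\ge2M_T$ and $M_T=\sqrt{5\epsilon\|u\|}\,e^{\Lambda/2}$. By \eqref{eq:normal} and Lemma~\ref{lem:conj},
\[
\hat R\le\epsilon+\tfrac14D_T+\tfrac15\Sigma+\|u\|\big(R^S_T(\bar u)+82\sqrt{V_T}\big)+\sqrt{8Q_T(u)L_T(u)}+5\|u\|\big(L_T(u)+1\big).
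\]
Insert this in \eqref{eq:slack}, and note that $\frac12D_T+\frac25\Sigma-\Sigma\le\frac12\|u\|\sqrt{V_T}$ by \eqref{eq:D}.
\end{proof}

Thus \eqref{eq:new} holds on every closed convex domain containing the origin. As in \cite{CO18}, the extra work per round is one projection and one subgradient of $d_K$.

\section{Optimal Constants through Unprojected Gradient Steps}\label{sec:sharp}

In this section $K=B$ is $(2,\lambda)$-uniformly convex. Then $B$ is reflexive and $\frac12\|\cdot\|^2$ is $\lambda$-strongly convex. By the duality of strong convexity and smoothness \cite[Section 3.5]{Z02}, the function $\Phi=\frac12\|\cdot\|_\star^2$ has a gradient $\nabla\Phi:B^\star\to B$ satisfying
\begin{equation}\label{eq:smooth}
\|\nabla\Phi(\theta)\|=\|\theta\|_\star,\qquad\|\theta+h\|_\star^2\le\|\theta\|_\star^2+2\ip{h}{\nabla\Phi(\theta)}+\|h\|_\star^2/\lambda .
\end{equation}
In a Hilbert space, $\nabla\Phi$ is the identity.

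We change Algorithm~\ref{alg:ball} in three ways. First, $\bol$ is replaced by unprojected dual averaging with step size $1$, leaving all tuning to $Z_t$. Second, we track $W_tZ_t^\beta$ for a large $\beta$. Third, we make deposits each time $1+V_t$ doubles, much as one stitches confidence sequences \cite{HRMS21}. Round $t$ belongs to \emph{epoch} $j$ if $2^j\le1+V_{t-1}<2^{j+1}$. Round $1$ opens epoch $0$, and no epoch is skipped because $\|g_t\|_\star\le1$.

\begin{algorithm}[h]
\caption{Betting with Sharp Constants}\label{alg:sharp}
\begin{algorithmic}[1]
\REQUIRE $\delta\in(0,1/8]$, positive budgets $\epsilon_0,\epsilon_1,\dots$ with $\epsilon_{j+1}\le2\epsilon_j$
\STATE \textbf{Initialize:} $\beta=1/\delta$, $\alpha=\beta+1$, $\theta_0=0$, $W_0=Z_0=0$
\FOR{$t=1,2,\dots$}
\STATE If round $t$ opens epoch $j$, set $\hat W_t=W_{t-1}+\epsilon_j$ and $\hat Z_t=Z_{t-1}+\delta2^j/\lambda$
\STATE Otherwise, set $\hat W_t=W_{t-1}$ and $\hat Z_t=Z_{t-1}$
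\STATE Set $y_t=\nabla\Phi(\theta_{t-1})$, play $w_t=\beta\hat W_ty_t/\hat Z_t$, receive $g_t$
\STATE Set $x_t=\ip{g_t}{y_t}/\hat Z_t$, $\tilde g_t=(1+\alpha x_t)g_t$ and $\theta_t=\theta_{t-1}-\tilde g_t$
\STATE Set $W_t=\hat W_t-\ip{g_t}{w_t}$ and $Z_t=\max\big(\hat Z_t+\ip{\tilde g_t}{y_t},\,\alpha\beta\|\theta_t\|_\star\big)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

Let $J$ be the epoch of round $T$, and let $H=\frac1\delta\ln\frac2\delta$.

\begin{theorem}\label{thm:sharp}
There is an absolute constant $C$ such that, for all $T$ and all $u\in B$, Algorithm~\ref{alg:sharp} satisfies
\[
R_T(u)\le\sum_{j=0}^J\epsilon_j+(1+C\delta)\left(\|u\|\sqrt{\frac{1+V_T}{\lambda}}+\sqrt{2\,Q_T(u)\,\mathcal L}\right)+\frac{C\|u\|\mathcal L}{\delta},
\]
where $\mathcal L=\ln\big(1+\sqrt{\|u\|^2+Q_T(u)}/\epsilon_J\big)+CH$.
\end{theorem}

The theorem rests on the next proposition, which says that the gradient sum can be large only if the wealth is large. It is proved in Appendix~\ref{app:path}.

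\begin{proposition}\label{prop:path}
Algorithm~\ref{alg:sharp} has $W_T>0$. Let $\omega=\max\big(0,\ln(W_T/\epsilon_J)\big)$. There is an absolute constant $C_0\ge1$ such that, for all $y\in S$,
\[
-\sum_{t=1}^T\ip{g_t}{y}\le(1+C_0\delta)\left(\sqrt{\frac{1+V_T}{\lambda}}+\sqrt{2\,Q_T(y)(\omega+C_0H)}\right)+\frac{C_0(\omega+C_0H)}{\delta}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $f(\omega)$ be the right side of the proposition at $y=\bar u$. We have $\sum_t\ip{g_t}{w_t}=\sum_{j\le J}\epsilon_j-W_T$ and $W_T\ge\epsilon_J(e^\omega-1)$. Therefore
\[
R_T(u)\le\sum_{j=0}^J\epsilon_j+\sup_{s\ge0}\big[\|u\|f(s)-\epsilon_J(e^s-1)\big].
\]
On $[0,\infty)$ we have $0\le f'\le C_1\sqrt{1+Q_T(\bar u)}/\delta$ for an absolute $C_1\ge1$. So the bracket decreases beyond
\[
s_0=\ln\big(1+\sqrt{\|u\|^2+Q_T(u)}/\epsilon_J\big)+\ln(C_1/\delta),
\]
and the supremum is at most $\|u\|f(s_0)$. As $\ln(C_1/\delta)=O(H)$, this is the stated bound.
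\end{proof}

Two choices of budgets cover the standard regimes. With $\epsilon_j=\frac{\epsilon}{(j+1)(j+2)}$, the budgets sum to at most $\epsilon$, and
\begin{equation}\label{eq:constbudget}
\mathcal L\le\ln\big(1+\sqrt{\|u\|^2+Q_T(u)}/\epsilon\big)+2\ln\log_2(4+4V_T)+CH .
\end{equation}
This is the regime of \cite{JC22}. With $\epsilon_j=\epsilon2^{j/2}/4$, they sum to at most $\epsilon\sqrt{1+V_T}$, and $\mathcal L\le\ln(1+8\|u\|/\epsilon)+CH$. This is the regime of \cite{ZYCP24}, whose leading term is arbitrarily close to $\|u\|\sqrt{2V_T\ln(\|u\|/\epsilon)}$. We keep their constant and replace $\|u\|^2V_T$ by $Q_T(u)$.

\section{A Matching Lower Bound}\label{sec:lower}

We now show that one sequence can force both leading terms of Theorem~\ref{thm:sharp}. The adversary first plays orthogonal gradients, as in \cite{ABRT08}. It then runs a one-dimensional argument in the style of \cite{SM12,O13,ZCP22} along the direction that the first phase has produced.

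\begin{theorem}\label{thm:lower}
Consider a deterministic algorithm on Euclidean $\R^T$ with $R_T(0)\le\epsilon$ for all sequences with $\|g_t\|\le1$. Let $n<T$ be a positive integer, let $r>0$, and suppose that $\ell=\ln(r\sqrt n/\epsilon)$ lies in $[2,n]$. Then there are unit vectors $g_1,\dots,g_T$ and a comparator $u$ with $\|u\|=r$ and $Q_T(u)=r^2(n+1)$ such that
\[
R_T(u)\ge r\sqrt T+\Big(1-\frac\ell n\Big)r\sqrt{2n\ell}-6r\sqrt n .
\]
\end{theorem}
\begin{proof}
Let $m=T-n$ and $W_t=\epsilon-\sum_{i\le t}\ip{g_i}{w_i}$, so that $W_T\ge0$ on every sequence. For $t\le m$, take $g_t=\pm e_t$ with the sign chosen so that $\ip{g_t}{w_t}\ge0$. Then $W_m\le\epsilon$. Put $y=-m^{-1/2}\sum_{t\le m}g_t$ and $u=ry$. In the remaining rounds take $g_{m+i}=-s_iy$ with $s_i\in\{\pm1\}$, and let $X=\sum_is_i$. For any signs, $Q_T(u)=r^2(n+1)$ and
\[
R_T(u)=\epsilon-W_T+r(\sqrt m+X).
\]

Let $a=\sqrt{2\ell}-2\ge0$ and $\eta=a/\sqrt n$, and let $E$ be the event $|X-n\tanh\eta|\le2\sqrt n$. Consider the law with density $e^{\eta X}/\cosh^n\eta$ relative to uniform signs. Under it the signs are independent with mean $\tanh\eta$, so $E$ has probability at least $3/4$ by Chebyshev's inequality. On $E$, the logarithm of the density is at most
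\[
n(\eta\tanh\eta-\ln\cosh\eta)+2a\le a^2/2+2a=\ell-2,
\]
because the derivative of $\eta\tanh\eta-\ln\cosh\eta$ is at most $\eta$. Under uniform signs, $E$ thus has probability at least $\frac34e^{2-\ell}\ge e^{-\ell}$, while $W_T\ge0$ has mean $W_m\le\epsilon$. So some outcome in $E$ has $W_T\le\epsilon e^\ell=r\sqrt n$. For this outcome, $\tanh\eta\ge\eta-\eta^3/3$ gives
\[
X\ge a\sqrt n\,(1-\ell/n)-2\sqrt n\ge(1-\ell/n)\sqrt{2n\ell}-4\sqrt n .
\]
The bound follows from $\sqrt m\ge\sqrt T-\sqrt n$.
\end{proof}

Suppose $r\ge\epsilon$, $n\to\infty$ and $\ell=o(n)$, with $T>n$ arbitrary. The lower bound is then $(1-o(1))\,r(\sqrt T+\sqrt{2n\ell})$. For fixed $\delta$, Theorem~\ref{thm:sharp} with \eqref{eq:constbudget} gives at most $1+C\delta+o(1)$ times this quantity whenever $\|u\|=r$ and $Q_T(u)\le r^2(n+1)$. The iterated logarithm is negligible, since $\sqrt{n\ln\ln T}$ is $o(\sqrt T)$ for $n\le\sqrt T$ and $o(\sqrt{n\ell})$ otherwise. Hence the constants $1$ and $\sqrt2$ are optimal for every relative size of the two terms.

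A term linear in the logarithm is needed as well. The condition $R_T(0)\le\epsilon$ forces $\|w_t\|\le W_{t-1}$. Take a unit vector $y$ and $g_t=-(s/T)y$ for all $t$, where $s=\ln(r/\epsilon)\in[0,T]$. Then $W_T\le\epsilon e^s=r$, so $R_T(ry)\ge r(s-1)$, although $V_T=s^2/T$ tends to $0$ as $T$ grows.

\section{From Wealth to Martingale Tail Bounds}\label{sec:martingale}

Pathwise guarantees in online learning translate into martingale inequalities \cite{RS17}. Applied to Proposition~\ref{prop:path}, this principle gives a bound in which the confidence level multiplies only the \emph{weak variance} $\sigma_T^2=\sup_{y\in S}Q_T(y)$ under the square root.

\begin{theorem}\label{thm:martingale}
Let $B$ be separable and $(2,\lambda)$-uniformly convex, and let $(g_t)$ be a martingale difference sequence in $B^\star$ with $\|g_t\|_\star\le1$. Fix $\delta\in(0,1/8]$ and $p\in(0,1)$. With probability at least $1-p$, for all $T$,
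\[
\Big\|\sum_{t=1}^Tg_t\Big\|_\star\le(1+C_0\delta)\left(\sqrt{\frac{1+V_T}{\lambda}}+\sqrt{2\sigma_T^2\ell_T}\right)+\frac{C_0\ell_T}{\delta},
\]
where $\ell_T=\ln(1/p)+2\ln\log_2(4+4V_T)+C_0H$.
\end{theorem}
\begin{proof}
Run Algorithm~\ref{alg:sharp} with $\epsilon_j=\frac1{(j+1)(j+2)}$. The process $1-\sum_{t\le T}\ip{g_t}{w_t}$ is a martingale with mean $1$, and it is at least $W_T>0$. By Ville's inequality, with probability at least $1-p$ we have $W_T\le1/p$ for all $T$. On this event $\omega\le\ln(1/p)+2\ln(J+2)$. Take the supremum over $y\in S$ in Proposition~\ref{prop:path}.
\end{proof}

In the inequalities of Pinelis \cite{P94}, $\ln(1/p)$ multiplies the total variance. Separating the two variances is classical for independent sums \cite{T96}. For Hilbert-valued martingales, Janz \cite{J26} has recently proved a time-uniform Bernstein inequality in terms of the trace and operator norm of the variance process. Theorem~\ref{thm:martingale} uses the observed variances and needs no inner product.

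\section{Conclusions}

The multiplicative logarithmic cost of not knowing the comparator can be confined to the comparator's own direction. This requires no matrices and no grid of learning rates, and it remains true under convex constraints. In unconstrained Hilbert spaces, the resulting bound has asymptotically optimal constants. We have not determined the best constants for constrained domains, and we have assumed throughout that a Lipschitz bound is known.

\appendix
\section*{Appendix}
Appendix~\ref{app:scalar} proves the scalar inequality behind Algorithm~\ref{alg:sharp}. Appendix~\ref{app:path} uses it to prove Proposition~\ref{prop:path}.

\section{A Scalar Inequality}\label{app:scalar}

\begin{lemma}\label{lem:scalar}
Let $0<\delta\le1/8$, $\beta=1/\delta$ and $\alpha=\beta+1$. For $|x|\le1/(\alpha\beta)$,
\[
F(x):=\ln(1-\beta x)+\beta\ln(1+x+\alpha x^2)\ge\frac{1-4\delta}{2}(\alpha x)^2 .
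\]
\end{lemma}
\begin{proof}
Both logarithms have positive arguments, $F(0)=0$, and
\[
F'(x)=\alpha\beta x\cdot\frac{1-(2\beta+1)x}{(1-\beta x)(1+x+\alpha x^2)}.
\]
Since $\alpha|x|\le\delta$, the numerator is at least $1-2\delta$. The denominator equals
\[
1-(\beta-1)x+x^2-\alpha\beta x^3\le1+(\beta-1)|x|+2x^2\le1+\alpha|x|\le1+\delta .
\]
Using $\beta=\alpha/(1+\delta)$, for $x\neq0$ we get $F'(x)/x\ge\alpha^2(1-2\delta)/(1+\delta)^2\ge\alpha^2(1-4\delta)$. Integrating from $0$ to $x$ proves the lemma.
\end{proof}

\section{Proof of Proposition~\ref{prop:path}}\label{app:path}

\begin{proof}
Let $N=\sqrt{(1+V_T)/\lambda}\ge1$. By the definition of epochs, $2^J\le\lambda N^2\le2^{J+2}$, and the rounds of epoch $j$ contribute at most $2^j+1\le2^{j+1}$ to $V_T$. Note that $\alpha\le2/\delta\le H$. We will repeatedly use
\begin{equation}\label{eq:log}
a\ln z\le\delta z+a\ln(a/\delta)\qquad(a,z>0).
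\end{equation}

We have $\hat W_1,\hat Z_1>0$ and $\hat Z_t\ge Z_{t-1}\ge\alpha\beta\|y_t\|$. By induction, $|x_t|\le1/(\alpha\beta)$, and the quantities
\[
W_t=\hat W_t(1-\beta x_t),\qquad\hat Z_t+\ip{\tilde g_t}{y_t}=\hat Z_t(1+x_t+\alpha x_t^2)
\]
are positive. Put $c_t=\alpha x_t\in[-\delta,\delta]$ and $p_t=Z_t-\hat Z_t-\ip{\tilde g_t}{y_t}\ge0$. For $y\in S$,
\begin{equation}\label{eq:split}
-\sum_{t=1}^T\ip{g_t}{y}\le\|\theta_T\|_\star+\sum_{t=1}^Tc_t\ip{g_t}{y}.
\end{equation}
We bound the two terms on the right.

\textbf{Step 1: a radius for $\theta_t$.} By \eqref{eq:smooth},
\[
\|\theta_t\|_\star^2+2Z_t\le\|\theta_{t-1}\|_\star^2+2\hat Z_t+(1+\delta)^2\|g_t\|_\star^2/\lambda+2p_t .
\]
The deposits into $Z$ total at most $\delta2^{J+1}/\lambda\le2\delta N^2$, and $(1+\delta)^2+4\delta\le(1+3\delta)^2$. Summing over rounds, for all $t\le T$,
\begin{equation}\label{eq:rho}
\|\theta_t\|_\star^2+2Z_t\le\rho^2,\qquad\text{where }\rho=\Big((1+3\delta)^2N^2+2\sum_{s=1}^Tp_s\Big)^{1/2}.
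\end{equation}

\textbf{Step 2: growth of $W_tZ_t^\beta$.} Lemma~\ref{lem:scalar} and $\ln\frac{Z_t}{Z_t-p_t}\ge\frac{p_t}{Z_t}$ give
\[
\ln\big(W_tZ_t^\beta\big)-\ln\big(\hat W_t\hat Z_t^\beta\big)\ge\frac{1-4\delta}{2}c_t^2+\beta\frac{p_t}{Z_t}.
\]
Fix $0\le k\le J$, and let $I_k$ be the set of rounds $t\le T$ in epochs $J-k,\dots,J$. In the first of these rounds,
\[
\hat W_t\ge\epsilon_{J-k}\ge2^{-k}\epsilon_J,\qquad\hat Z_t\ge\delta2^{J-k}/\lambda\ge\delta2^{-k}N^2/4 .
\]
Deposits only increase $WZ^\beta$, and $Z_T\le\rho^2/2$. Summing over $I_k$ therefore yields
\begin{equation}\label{eq:tail}
\frac{1-4\delta}{2}\sum_{t\in I_k}c_t^2+\beta\sum_{t\in I_k}\frac{p_t}{Z_t}\le\Lambda+\alpha k,\qquad\text{where }\Lambda=\omega+H+2\beta\ln\frac\rho N\ge H .
\end{equation}

\textbf{Step 3: solving for $\rho$ and $\Lambda$.} If $p_t>0$, then $Z_t=\alpha\beta\|\theta_t\|_\star\le\alpha\beta\rho$. So \eqref{eq:tail} with $k=J$ gives $\sum_tp_t\le\alpha\rho(\Lambda+\alpha J)$. Substitute this into the definition of $\rho^2$ and divide by $\rho\ge(1+3\delta)N$. Since $J\le3\ln N$,
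\[
\rho\le(1+3\delta)N+2\alpha(\Lambda+\alpha J)\le(1+3\delta)N+2\alpha(\omega+H)+6\alpha^2\ln\rho .
\]
By \eqref{eq:log}, the last term is at most $\delta\rho+O(H/\delta)$. As $\frac{1+3\delta}{1-\delta}\le1+5\delta$, we obtain
\begin{equation}\label{eq:rhobound}
\|\theta_T\|_\star\le\rho\le(1+5\delta)N+O\big((\omega+H)/\delta\big).
\end{equation}
In particular $\rho/N=O((\omega+H)/\delta)$. Applying \eqref{eq:log} again,
\begin{equation}\label{eq:Lambda}
\Lambda\le\omega+2\beta\ln(\omega+H)+O(H)\le(1+\delta)\omega+O(H).
\end{equation}

\textbf{Step 4: the effect of rescaling.} Let $m=\lceil4\log_2(\Lambda/\delta)\rceil$. By \eqref{eq:log}, $\alpha m\le\delta\Lambda+O(H)$. On the recent rounds $I=I_{\min(m,J)}$, Cauchy--Schwarz, \eqref{eq:tail} and \eqref{eq:Lambda} give
\[
\sum_{t\in I}c_t\ip{g_t}{y}\le\sqrt{\frac{2Q_T(y)(\Lambda+\alpha m)}{1-4\delta}}\le(1+O(\delta))\sqrt{2Q_T(y)\big(\omega+O(H)\big)} .
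\]
Every other round lies in an epoch $J-k$ with $m<k\le J$. Within this epoch, $\sum c_t^2\le4\Lambda(1+k)$ by \eqref{eq:tail} and $\alpha\le\Lambda$. Also $\sum\ip{g_t}{y}^2\le2^{J-k+1}\le2^{1-k}N^2$. Applying Cauchy--Schwarz epoch by epoch,
\[
\sum_{t\notin I}c_t\ip{g_t}{y}\le N\sqrt{8\Lambda}\sum_{k>m}\sqrt{1+k}\;2^{-k/2}=O\big(N\sqrt\Lambda\,2^{-m/4}\big)=O(\delta N).
\]
Substituting these two estimates and \eqref{eq:rhobound} into \eqref{eq:split} proves the proposition.
\end{proof}

\end{document}
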